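# A Short Proof of the Comparability Theorem for the Multi-Dimensional Elo Rating System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-dimensional Elo (mElo) rating system describes each player by a vector. Hamilton, Kalenkova and Roughan showed that, when the opponents' ratings are fixed, a finite list of wins and losses determines a unique maximum likelihood rating exactly when certain signed opponent vectors generate the whole space as a convex cone. This is a form of a classical criterion for logistic regression. In this paper, we prove it in three short paragraphs, using the inequality $u<\log(1+e^u)$ and the gradient of the log-likelihood. The proof needs no separating hyperplane, no limits along rays and no compactness argument over directions. It also gives an explicit bound on the rating.

**Keywords:** rating; maximum likelihood; logistic regression; positive spanning sets

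## 1. Introduction

Elo ratings [1] summarise each competitor by one number, so they cannot describe a cycle in which A tends to beat B, B tends to beat C, and C tends to beat A. The mElo system [2] allows such cycles by using vectors. It is then less obvious whether a player's results determine their rating.

Hamilton, Kalenkova and Roughan settle this question for a player whose opponents have fixed ratings [3, Theorem 2]. Their theorem is the central result of [3] and underlies its tests for whole populations. We call it the *comparability theorem*.

With the opponents fixed, fitting a rating is a logistic regression, so the criterion itself is classical [4–6]. Our aim is to simplify its proof. The earlier proofs discussed below work with a reformulation of the cone condition, in terms of either separating directions or positive weights. For existence, no reformulation is needed. The negative log-likelihood bounds one linear function for each game, and the cone condition says that every coordinate, with either sign, is a non-negative combination of those functions.

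This paper provides the following.

1. A self-contained proof of both directions of the comparability theorem, with no rank or genericity assumption on the opponents' ratings.
2. An account of which steps in earlier proofs are removed and which are borrowed.
3. An explicit bound on the rating of a comparable player.

## 2. Background

Fix $k\ge1$. Let $\Omega$ be the $2k\times2k$ block diagonal matrix with blocks

$$\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$

and let $\sigma(u)=1/(1+e^{-u})$. In the mElo model, a player rated $x\in\mathbb R^{2k}$ beats a player rated $C_j$ with probability $\sigma(x^\top\Omega C_j)$, and loses otherwise.

Suppose that Player $i$ plays $n$ games against members of a set $\Gamma$, where $i\notin\Gamma$ and the ratings in $\Gamma$ are fixed. Let $j(t)$ be the opponent in game $t$, and define

$$b_t=\begin{cases}\ \ \,\Omega C_{j(t)}&\text{if the opponent wins game }t,\\-\Omega C_{j(t)}&\text{if the opponent loses game }t.\end{cases}$$

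These are the vectors in [3, Theorem 2], listed once per game. Their convex cone is

$$K=\Big\{\sum_{t=1}^n c_tb_t:\ c_1,\dots,c_n\ge0\Big\}.$$

If Player $i$ has rating $x$, the observed result of game $t$ has probability $\sigma(-b_t^\top x)$. The negative of the log-likelihood $\ell$ is therefore

$$f(x)=-\ell(x)=\sum_{t=1}^n\log\big(1+e^{b_t^\top x}\big).$$

We use two facts about this smooth function. Its summands are positive and $u<\log(1+e^u)$, so

$$b_t^\top x\le f(x)\qquad\text{for all }t\text{ and }x.\tag{1}$$

Differentiating gives

$$\nabla f(x)=\sum_{t=1}^n\sigma(b_t^\top x)\,b_t.\tag{2}$$

### 2.1. Earlier Proofs

There are two established approaches, which we describe as they apply to $f$.

**Separating directions.** The first is associated with Silvapulle [5] and Albert and Anderson [6]. It asks whether some $v\ne0$ has $b_t^\top v\le0$ for every $t$. If so, moving along $v$ never lowers the likelihood. If not, $f$ tends to infinity along every ray. Two further steps are then needed. A separation theorem produces $v$ whenever $K\neq\mathbb R^{2k}$, and a compactness argument makes the growth along rays uniform.

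The proof in [3] follows this approach and asserts both steps without proof. Sablica, Hornik and Rusch [7] give a complete treatment for a much wider class of models. Their Lemma 1 uses a separation theorem, their Lemma 2 optimises over the unit sphere, and their Theorem 1 then optimises over a large ball. A variant replaces the optimisation over the sphere by a convergent subsequence of unit vectors [8, Proposition 3]. The recent results of Kosmidis [9] are also formulated through separating directions.

**Positive weights.** The second approach goes back to Haberman's work on log-linear models [4], and it avoids separation. For necessity, the likelihood equations supply a relation $\sum_tw_tb_t=0$ with all $w_t>0$. To deduce existence from $K=\mathbb R^{2k}$ in this way, one constructs such a relation, scales it so that $0<w_t<1$, and rewrites

$$f(x)=\sum_t\big(\log(1+e^{u_t})-w_tu_t\big),\qquad u_t=b_t^\top x.$$

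One then checks that each new summand is bounded below and diverges in both directions, and passes from the $u_t$ back to $x$.

Our necessity argument is Haberman's use of the likelihood equations, followed by a standard device from the theory of positive dependence: adding a large multiple of a positive relation (see Davis [10] and [7, Lemma 1]). Our uniqueness argument is the usual monotonicity of the gradient. The simplification lies in the existence argument, which combines with these two to avoid the longer part of each approach.

## 3. Uniquely Recovering a Player's Rating

In [3], comparability is introduced as the existence of a bounded maximum likelihood estimator, and is then made precise as follows.

**Definition 1.** Player $i$ is *comparable* to $\Gamma$ if $\ell$ has exactly one local maximiser in $\mathbb R^{2k}$.

**Theorem 1** (the comparability theorem)**.** *For any fixed ratings in $\Gamma$ and any finite list of wins and losses against $\Gamma$, Player $i$ is comparable to $\Gamma$ if and only if $K=\mathbb R^{2k}$. In that case the local maximiser is global. The equivalence also holds if "comparable" is taken to mean that the global maximisers of $\ell$ form a non-empty bounded set.*

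**Remark:** An opponent may appear many times, with the same or different results. The ratings may be equal, linearly dependent or zero.

**Proof.** *Existence.* Suppose that $K=\mathbb R^{2k}$. On the non-empty closed set $L=\{x:f(x)\le f(0)\}$, each function $b_t^\top x$ is bounded above, by (1). Each signed coordinate $\pm x_r$ is a non-negative combination of these functions, so it too is bounded above on $L$. Hence $L$ is compact, and $f$ attains a minimum on $L$. This is a global minimum, since $f>f(0)$ outside $L$.

*Uniqueness.* Still assuming $K=\mathbb R^{2k}$, let $x$ and $y$ be local minimisers of $f$. The gradient vanishes at both, so (2) gives

$$0=\big(\nabla f(x)-\nabla f(y)\big)^\top(x-y)=\sum_t\big(\sigma(b_t^\top x)-\sigma(b_t^\top y)\big)\big(b_t^\top x-b_t^\top y\big).$$

As $\sigma$ is strictly increasing, each summand is non-negative and vanishes only if $b_t^\top x=b_t^\top y$. The $b_t$ span $\mathbb R^{2k}$, so $x=y$. Thus Player $i$ is comparable in both senses.

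*Necessity.* Suppose that Player $i$ is comparable in either sense, and let $\hat x$ be a corresponding minimiser of $f$. The $b_t$ span $\mathbb R^{2k}$, since translation along a non-zero vector orthogonal to all of them would preserve $f$ and give a whole line of such minimisers. By (2), the positive numbers $w_t=\sigma(b_t^\top\hat x)$ satisfy $\sum_tw_tb_t=0$. Any $z\in\mathbb R^{2k}$ can therefore be written as

$$z=\sum_tc_tb_t=\sum_t(c_t+\lambda w_t)\,b_t$$

for some real $c_t$ and every real $\lambda$. For large $\lambda$ all the coefficients are positive, so $z\in K$. $\square$

Informally, a rating that explains the data at least as well as the zero rating cannot make any one result too surprising. Each game therefore confines it to a half-space, $b_t^\top x\le f(0)$. When $K=\mathbb R^{2k}$, these half-spaces enclose a bounded region.

Beyond linear algebra, the proof uses the extreme value theorem once, together with the vanishing of the gradient at a local minimum. The table compares it with the approaches of Section 2.1, each specialised to Theorem 1. All three also need the extreme value theorem and a uniqueness step.

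| Approach | Showing that $L$ is bounded | Showing necessity |
|---|---|---|
| Separating directions | Rule out separating directions, obtain a uniform margin by compactness of the sphere, and deduce growth of $f$ | A separation theorem, then monotonicity along a ray |
| Positive weights | Construct and scale a positive relation, rewrite $f$, check both tails of each term, and return to $x$ | Equation (2) and linear algebra |
| This paper | Take non-negative combinations of (1) | Equation (2) and linear algebra |

The comparison concerns Theorem 1 only. The results of [7], for instance, cover non-differentiable likelihoods, to which our necessity argument does not apply.

### 3.1. Two Consequences

Keeping track of the coefficients in the existence argument bounds the rating. Let $e_1,\dots,e_{2k}$ be the standard basis.

**Corollary 1.** *Suppose that each vector $\pm e_r$ is a combination of the $b_t$ with coefficients in $[0,M]$. Then Player $i$ is comparable to $\Gamma$, and the maximum likelihood rating $\hat x$ satisfies $\max_r|\hat x_r|\le Mn\log2$.*

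**Proof.** The hypothesis gives $K=\mathbb R^{2k}$, so Theorem 1 applies. If $\pm e_r=\sum_tc_tb_t$ with $0\le c_t\le M$, then

$$\pm\hat x_r=\sum_tc_t\,b_t^\top\hat x\le\sum_tc_t\log\big(1+e^{b_t^\top\hat x}\big)\le Mf(\hat x)\le Mf(0)=Mn\log2.\qquad\square$$

Comparability is stronger than the existence of some finite maximiser. The same proof recovers the known criterion for that weaker property (compare [7, Lemma 1 and Theorem 1]).

**Corollary 2.** *Let $V$ be the span of the $b_t$. Then $\ell$ attains its supremum if and only if $K=V$.*

**Proof.** If $K=V$, the existence argument, in orthonormal coordinates on $V$, gives a minimiser of $f$ on $V$. It is a global minimiser because $f(x)$ depends only on the orthogonal projection of $x$ onto $V$. Conversely, any minimiser gives a positive relation $\sum_tw_tb_t=0$ by (2). The last display in the proof of Theorem 1 then puts every $z\in V$ in $K$. $\square$

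### 3.2. An Example

We revisit the four scenarios of [3, Section 7.2]. Here $k=1$, and the three opponents have

$$\Omega C_1=(2,1)^\top,\qquad\Omega C_2=(2,0)^\top,\qquad\Omega C_3=(2,-1)^\top.$$

- In Scenarios 1 and 3, the new player wins every game. Each $b_t$ has first coordinate $-2$, so $K$ is not a subspace and there is no maximiser.
- In Scenario 2, the new player wins once and loses once against the first opponent. The cone $K$ is a line, so maximisers exist but the player is not comparable.
- In Scenario 4, the new player beats all three opponents and also loses to the second.

In the last case,

$$b_1=(-2,-1)^\top,\quad b_2=(-2,0)^\top,\quad b_3=(-2,1)^\top,\quad b_4=(2,0)^\top,$$

and

$$e_1=\tfrac12b_4,\qquad-e_1=\tfrac12b_2,\qquad e_2=b_3+b_4,\qquad-e_2=b_1+b_4.$$

By Corollary 1, the player is comparable and both coordinates of the rating are at most $4\log2$ in absolute value. The rating is $\hat x=(\tfrac12\log3,\,0)^\top$. Indeed, the weights in (2) at this point are $\tfrac14,\tfrac14,\tfrac14,\tfrac34$, and $b_1+b_2+b_3+3b_4=0$.

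## 4. Advice to the Practitioner

When fitting one player against opponents with fixed ratings, the proof suggests the following procedure.

- Try to write each of the $4k$ vectors $\pm e_r$ as a non-negative combination of the $b_t$. Each attempt is a linear feasibility problem.
- If every attempt succeeds, the maximum likelihood rating is unique, and Corollary 1 gives a box that contains it.
- If one fails, the maximum likelihood rating either does not exist or is not unique. Corollary 2 distinguishes the two cases.

## 5. Conclusions

The comparability theorem follows from two elementary properties of the negative log-likelihood. It dominates each function $b_t^\top x$, which gives existence. Its gradient combines the $b_t$ with positive coefficients that increase strictly with $b_t^\top x$, which gives necessity and uniqueness. Like the theorem in [3], these results concern one player against fixed opponents. They do not address the joint estimation of all ratings, where the log-likelihood need not be concave.
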